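# A factor-two guarantee for the Lagrange and barrier function iteration on padded metric traveling salesman problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constant approximation ratio is proved for the Lagrange and entropy barrier iteration on the Hopfield–Tank objective. A metric instance with $n$ cities is first padded to polynomial size by a fixed entrywise rule. The iteration is then started at a small value of the barrier parameter, from a point that depends only on $n$. After $n-1$ updates it encodes a tour shorter than twice the optimum, and it keeps this tour under all further cooling. The multipliers for these updates are found in polynomially many steps. The proof shows that every update performs one cheapest insertion. Two comparisons concern instances without padding. With a large negative quadratic term, a two-city start and a sufficiently small barrier parameter, the worst ratio over generic metrics is $\Theta(\log n)$. With no negative quadratic term, the continuous annealing path can end a factor $n/12$ above the optimum.

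*Keywords:* Traveling salesman problem; Hopfield–Tank network; Entropy-type barrier function; Softassign; Approximation ratio; Cheapest insertion

## 1. Introduction

Hopfield and Tank (1985) encoded a tour of the traveling salesman problem (TSP) as an assignment of cities to positions and minimized a continuous version of its length. Whether this yields short tours has been disputed since the experiments of Wilson and Pawley (1988). The history is reviewed in Smith (1999).

Later methods enforce the assignment constraints with Lagrange multipliers and an entropy barrier. They include the algorithm of Xu (1994) and the softassign algorithm of Rangarajan, Gold and Mjolsness (1996). Softassign converges when a negative quadratic term makes the objective concave (Rangarajan, Yuille & Mjolsness, 1999). Dang and Xu (2001) removed this requirement by a line search, and found experimentally that a smaller quadratic term gives shorter tours. Convergence of related iterations is studied in Marks, Rioux and Passeggeri (2026). These theorems concern stationarity and do not bound the length of the tour.

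Less is known about which solution is reached. Sato and Ishii (1996) analyzed the bifurcations of mean-field annealing. The closest earlier work is that of García, Talaván and Yáñez (2022), who showed that a suitably parametrized Hopfield network can perform a 2-opt move. However, 2-opt has no constant ratio on metric instances (Chandra, Karloff & Tovey, 1999). To our knowledge, no constant ratio has been proved for any of these iterations.

In this paper we prove that the Dang–Xu iteration, with exact line search, can be run so that it achieves ratio two on every metric instance. The form of the objective, the constraints, the barrier and the update are unchanged. We make three choices:

1. The instance is padded. Cities are duplicated, many copies of one equidistant point are added, and each distance is rounded and given an offset determined by its indices and by $n$.
2. The iteration starts from a fixed seed at a small barrier parameter, and not in the convex regime.
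3. The coefficient of the negative quadratic term is positive but small.

Apart from an initial scaling, no two distances are compared in this preparation, so the iteration makes every decision about the tour. Each update turns out to select the cheapest insertion of a new city, and to move all previously placed cities by one position to make room for it. The factor two then follows from the classical analysis of Rosenkrantz, Stearns and Lewis (1977). It does not improve on combinatorial algorithms such as that of Christofides (1976). What is new is that the network iteration attains it.

Section 2 describes the barrier problem and two properties of the update. Section 3 gives the algorithm and proves its ratio. Section 4 bounds the work needed for the multipliers. Section 5 treats softassign and continuous cooling without padding, and Section 6 concludes.

## 2. The barrier problem

An instance is *metric* if its distances are symmetric and nonnegative, vanish on the diagonal and satisfy the triangle inequality. Distinct cities may be at distance zero. We write OPT for the length of a shortest tour.

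Consider $N$ cities with distance matrix $D$. Let $v_{ik}$ be the weight of city $i$ at position $k$, with positions taken modulo $N$, and let $v_k$ be the $k$th column of $v$. For $\rho\ge0$, let

$$e_0(v)=\sum_k v_k^{\mathrm T}Dv_{k+1}-\frac{\rho}{2}\sum_{i,k}v_{ik}^2 .$$

Let $P$ be the set of doubly stochastic matrices. For $\beta>0$, the barrier problem is

$$\min_{v\in P}\ e(v;\beta)=e_0(v)+\beta\sum_{i,k}(v_{ik}\ln v_{ik}-v_{ik}). \tag{1}$$

The gradient $G$ of $e_0$ at $v$ has columns $G_k=D(v_{k-1}+v_{k+1})-\rho v_k$. Given positive vectors $r$ and $c$, which we call the multipliers, define

$$h_{ik}=\frac{\exp(-G_{ik}/\beta)}{r_ic_k}. \tag{2}$$

The multipliers are *$\tau$-accurate* if every row sum and column sum of $h$ lies in $[1-\tau,1+\tau]$, and *exact* if $\tau=0$. With exact multipliers, $h$ is the unique solution of (1) with $e_0$ replaced by its linearization at $v$. The Lagrangian is

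$$L(w)=e(w;\beta)+\beta\sum_i\Big(\sum_k w_{ik}-1\Big)\ln r_i+\beta\sum_k\Big(\sum_i w_{ik}-1\Big)\ln c_k .$$

The update is

$$v^+=v+\theta(h-v),\qquad \theta\in\arg\min_{0\le t\le1}L\big(v+t(h-v)\big). \tag{3}$$

For $v\in P$ and exact multipliers, $L=e$ on this segment, and (3) is the update (12) of Dang and Xu (2001). Using $L$ when the multipliers are inexact also follows their paper.

**Lemma 1.** If $v\ge0$ and $e_0(h-v)\le0$, then $v^+=h$.

**Proof.** Let $\tilde L$ be $L$ with $e_0$ replaced by its linearization at $v$. It is strictly convex on the nonnegative orthant, and by (2) its gradient vanishes at $h$. Since $e_0$ is a quadratic form,

$$L(v+t(h-v))=\tilde L(v+t(h-v))+t^2e_0(h-v).$$

Both terms are minimized on $[0,1]$ at $t=1$. If $h\ne v$, the first has no other minimizer. □

The next lemma concerns $q\times N$ matrices, whose entries we regard as the edges of the complete bipartite graph on rows and columns. Given $W\ge0$, a *$W$-cycle* is a matrix $\chi$ whose nonzero entries are alternately $+1$ and $-1$ along a simple cycle, with $-1$ only where $W>0$. It has at most $2q$ nonzero entries, and its row and column sums vanish.

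**Lemma 2.** Let $0\le W_{xk}\le1$ and $H_{xk}=A_xB_k\exp(-C_{xk}/\beta)$, where $A_x,B_k>0$. Let $\xi$ be the total absolute difference between the row and column sums of $H$ and those of $W$. If $\langle C,\chi\rangle\ge\gamma>0$ for every $W$-cycle $\chi$ through column $k$, then

$$\|H_k-W_k\|_1\le\xi+2qN\exp\Big(-\frac{\gamma}{q\beta}\Big).$$

**Proof.** Direct an edge from its row to its column where $H>W$, and in the opposite direction where $H<W$. Give it the flow $|H-W|$. By flow decomposition (Ahuja, Magnanti & Orlin, 1993), this flow is a sum of simple directed paths of total weight $\xi/2$ and at most $qN$ simple directed cycles. Each path or cycle uses at most two entries of column $k$.

A directed cycle through column $k$, with weight $t$ and $j\le q$ rows, defines a $W$-cycle $\chi$. We have $H\ge t$ on its positive entries and $H<1$ on its negative entries. The factors $A$ and $B$ cancel around the cycle, so

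$$t^j\le\prod_{x,l}H_{xl}^{\chi_{xl}}=\exp(-\langle C,\chi\rangle/\beta)\le\exp(-\gamma/\beta).$$

Hence $t\le\exp(-\gamma/(q\beta))$. Summing over the paths and cycles gives the bound. □

Estimates of this kind for entropic linear programs go back to Kosowsky and Yuille (1994) and Cominetti and San Martín (1994). This version allows inexact multipliers and ties away from the column considered.

## 3. The algorithm

Let $d$ be a metric instance on the cities $1,\dots,n$, where $n\ge3$. Scale it so that its largest distance is one. Then $\mathrm{OPT}\ge2$.

Add a city $n+1$ at the same place as city 1. Let $X=\{1,\dots,n+1\}$, and let $o$ be a further point, called the *hub*. We call the $q=n+2$ elements of $X\cup\{o\}$ *sites*. Put

$$F=10q^7,\qquad \Lambda=5n^2+6,\qquad g=\frac1{3F\Lambda}.$$

For distinct $a,b\in X$, let $f(a,b)=a+b+2q\,ab+8q^3a^2b^2$, so that $0<f(a,b)<F$. Let $\kappa_1=\kappa_{n+1}=2n^2+2$, and let $\kappa_a=0$ otherwise. Define symmetric distances with zero diagonal by

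$$\hat d(a,b)=\frac1\Lambda\Big(\lceil n^2d(a,b)\rceil+1+\frac{f(a,b)}{3F}+\kappa_a+\kappa_b\Big),\qquad \hat d(o,a)=1. \tag{4}$$

All these distances are at most one. The term $f$ will break ties, and $\kappa$ will keep $1$ and $n+1$ at the ends of a growing path. For any sites $a,x,b$, let

$$\delta(a,x,b)=\hat d(a,x)+\hat d(x,b)-\hat d(a,b).$$

A *path* is a sequence $\pi=(x_1,\dots,x_m)$ of distinct elements of $X$ with $x_1=1$ and $x_m=n+1$. Set $x_0=x_{m+1}=o$, and call $(x_j,x_{j+1})$ *edge $j$*, for $0\le j\le m$. Inserting $x\in X\setminus\pi$ into edge $j$ costs $\delta(x_j,x,x_{j+1})$. The path is *complete* if $m=n+1$. It then describes a tour of the original cities.

**Lemma 3.**

1. For distinct sites $a,x,b$, we have $\delta(a,x,b)\ge g$. In particular, $\hat d$ is a metric.
2. An incomplete path has a unique cheapest insertion. Its edge satisfies $1\le j\le m-1$, its cost is at most one, and every other insertion costs at least $g$ more.
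3. Starting from $(1,n+1)$, the $n-1$ successive cheapest insertions give a tour whose length under $d$ is less than $2\,\mathrm{OPT}$.

**Proof.** Rounding up preserves the triangle inequality. Thus $\Lambda\delta(a,x,b)\ge2/3$ for distinct $a,x,b\in X$. Also $\delta(a,o,b)\ge1$ and $\delta(o,x,b)=\hat d(x,b)\ge1/\Lambda$. This proves part 1.

Consider inserting $x$ into an edge $\{a,b\}\subset X$. Since $\kappa_x=0$ and the terms $\kappa_a,\kappa_b$ cancel,

$$n^2\big(d(a,x)+d(x,b)-d(a,b)\big)-\tfrac13\ \le\ \Lambda\delta(a,x,b)\ \le\ 2\lceil n^2d(a,x)\rceil+\tfrac53 . \tag{5}$$

The right side is at most $2n^2+5/3$, whereas an insertion into edge $0$ or edge $m$ has $\Lambda\delta\ge2n^2+3$.

For the remaining edges, $\Lambda\delta$ is an integer plus $\varphi/(3F)$, where $\varphi=f(a,x)+f(x,b)-f(a,b)\in(-F,2F)$. These costs are therefore multiples of $g$, and equal costs have equal $\varphi$. Now

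$$\varphi=2x+2q\big[x^2-(a-x)(b-x)\big]+8q^3\big[x^4-(a^2-x^2)(b^2-x^2)\big].$$

The first summand varies by less than $2q$, and the first two together vary by less than $8q^3$. So $\varphi$ determines $x$ and both brackets. It therefore determines the nonzero number $(a-x)(b-x)$, then $(a+x)(b+x)$, and then $a+b$ and $ab$. Different insertions thus have different costs, which proves part 2.

Let $S_t$ be the set of original cities on the path before the $t$th insertion, and let $\ell_t$ be the least distance under $d$ from $S_t$ to its complement. Every site of the path lies on an edge contained in $X$. Applying (5) to the cheapest insertion and to a pair attaining $\ell_t$, we find that the length under $d$ increases by at most $2\ell_t+4/n^2$.

Let $\omega(z)$ be the number of components of the graph that joins cities at distance at most $z$. If $\ell_t>z$, then $S_t$ is a union of these components. The sets $S_t$ are nonempty, proper and strictly increasing, so this happens for at most $\omega(z)-1$ values of $t$. Hence

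$$\sum_t\ell_t\le\int_0^\infty(\omega(z)-1)\,\mathrm dz .$$

The integral is the length of a minimum spanning tree, which is at most $(1-1/n)\mathrm{OPT}$. The initial path has length zero under $d$. The final length is therefore at most $2(1-1/n)\mathrm{OPT}+4(n-1)/n^2<2\,\mathrm{OPT}$. □

Part 3 is the spanning tree bound of Rosenkrantz et al. (1977), with allowance for rounding.

Let $N\ge3$ be the least integer with $N/\ln N\ge10^8q^3/g$. Then $N=O(n^{12}\log n)$. Set

$$\zeta=\frac{6000q}{N},\qquad \rho=\frac g{8q},\qquad \beta_0=3\zeta,\qquad \tau=\frac{\zeta}{4N}. \tag{6}$$

Since $\zeta\ln N\le6\cdot10^{-5}g/q^2$, we have

$$24q\zeta\le\rho,\qquad 2q\beta_0\ln N\le\rho/4,\qquad 8q\zeta+4N\zeta^2<g. \tag{7}$$

The *padded instance* has $\nu_x=2$ cities at each site $x\in X$ and $\nu_o=N-2(n+1)\ge N/2$ cities at the hub. Its distances are given by $\hat d$, so it is a metric instance with $N$ cities.

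In all our iterates, cities at the same site have equal rows. For such a matrix $v$, let $u$ be the $q\times N$ matrix obtained by adding the rows at each site. Let $\mathbf 1_x$ be the unit vector of site $x$.

The *word* $w$ of a path $\pi=(x_1,\dots,x_m)$ is defined by

$$w_{2j-m-1}=w_{2j-m}=x_j\quad(1\le j\le m),\qquad w_k=o\ \text{ at all other positions}.$$

Thus the path, with every site written twice, occupies positions $-m+1,\dots,m$. We say that $v\ge0$ *represents* $\pi$ if its rows agree at each site and

$$\|u_k-\mathbf 1_{w_k}\|_1\le\zeta\qquad\text{for every }k .$$

The matrices that represent $\pi$ form a convex set, and $\pi$ can be read from any of them by rounding $u$.

Let $W(\pi)$ be the $q\times N$ matrix with columns $\mathbf 1_{w_k}$ for $-m+1\le k\le m$. In each other column, it has the entry $\nu_x/(N-2m)$ for every site $x\notin\pi$, including the hub, and zero elsewhere. Its column sums are one and its row sums are $\nu_x$.

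To obtain the seed, take $W((1,n+1))$ and divide each row equally among the cities at that site. Call the result $\bar v$, and put

$$v^0_{ik}=(1-\zeta/4)\,\bar v_{ik}+\zeta/(4N).$$

This is a positive point of $P$ that depends only on $n$. It represents $(1,n+1)$, since its column errors are at most $8q/N+\zeta/2\le\zeta$.

The algorithm is as follows.

*Step 0:* Form the padded instance and take the parameters (6). Choose any $\eta\in(0,1)$ and $\epsilon\in(0,1/4]$. Set $v=v^0$ and $\beta=\beta_0$.

*Step 1:* Find $\tau$-accurate multipliers, with $r_i$ equal for cities at the same site, for instance by the procedure of Section 4. Form $h$ by (2).

*Step 2:* If the Euclidean norm $\|h-v\|$ is less than $\epsilon$, either stop or replace $\beta$ by $\eta\beta$. Otherwise update $v$ by (3). Unless stopped, return to Step 1.

Suppose that $v$ represents a path with word $w$, and write $\delta_k(x)=\delta(w_{k-1},x,w_{k+1})$. Let $H$ be obtained from $h$ by adding the rows at each site. Then $H$ has the form required in Lemma 2, with $C_{xk}=G_{ik}-\hat d(w_{k-1},w_{k+1})$ for any city $i$ at site $x$. Because $\hat d\le1$,

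$$\big|C_{xk}-\delta_k(x)+\rho u_{xk}/\nu_x\big|\le2\zeta . \tag{8}$$

Compare $H$ with the matrix $W=W(\pi')$ of any path $\pi'$. In Lemma 2 we have $\xi\le2N\tau=\zeta/2$. For $\beta\le\beta_0$ and $\gamma=\rho/4$, the exponential term is at most $2q/N\le\zeta/2$ by (7). Therefore,

$$\langle C,\chi\rangle\ge\rho/4\ \text{ for all $W$-cycles $\chi$ through column $k$}\quad\Longrightarrow\quad\|H_k-W_k\|_1\le\zeta. \tag{9}$$

**Lemma 4.** Let $\beta=\beta_0$, and let $v$ represent an incomplete path $\pi$. Let $\pi'$ result from $\pi$ by its cheapest insertion. Then $h$ represents $\pi'$, $\|h-v\|>1/4$, and $v^+=h$.

**Proof.** Let the cheapest insertion put $x^*$ into edge $j^*$ at cost $\delta^*$, so that $g\le\delta^*\le1$. Let $w'$ be the word of $\pi'$, and let $W=W(\pi')$. The path $\pi'$ occupies the positions $K=\{-m,\dots,m+1\}$.

For $0\le j\le m$, both columns $k=2j-m$ and $k=2j-m+1$ satisfy $(w_{k-1},w_{k+1})=(x_j,x_{j+1})$. Call them the columns of edge $j$. These pairs partition $K$. In $w$, they hold $x_j$ and $x_{j+1}$, in that order. In $w'$, both hold

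$$x_{j+1}\ \text{ if } j<j^*,\qquad x^*\ \text{ if } j=j^*,\qquad x_j\ \text{ if } j>j^*. \tag{10}$$

For $k\notin K$ we have $w_{k-1}=w_k=w_{k+1}=o$. There, $\delta_k(o)=0$ and $\delta_k(x)=2$ for $x\in X$.

*1. The columns in $K$.* Starting from the matrix $\delta_k(x)$, subtract $\delta^*$ from the rows in $X\setminus\pi$, add $2-\delta^*$ to the hub row, and subtract $2-\delta^*$ from the columns outside $K$. This does not change the cost of any cycle, and it gives the following matrix $R$.

| | $k\in K$ | $k\notin K$ |
|---|---|---|
| $x\in\pi$ | $\delta_k(x)$ | $\delta^*$ |
| $x\in X\setminus\pi$ | $\delta_k(x)-\delta^*$ | $0$ |
| $x=o$ | $\delta_k(o)+2-\delta^*$ | $0$ |

By Lemma 3, every entry of $R$ is zero or at least $g$. Within $K$, the zeros are exactly those of each $x_j\in\pi$ in the columns of edges $j-1$ and $j$, and those of $x^*$ in the columns of edge $j^*$. By (10) and the table, $R$ vanishes on the support of $W$.

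Let $Y\ge0$ have the row and column sums of $W$ and be supported on the zeros of $R$. We claim that $Y=W$ on $K$. The columns in $K$ have total mass $2m+2$. Only the rows of $\pi$ and the row $x^*$ can supply it, and their total mass is also $2m+2$. So $x^*$ fills both columns of edge $j^*$. Then $x_{j^*}$ must fill the columns of edge $j^*-1$, which forces $x_{j^*-1}$ into edge $j^*-2$, and so on to the left end. In the same way, $x_{j^*+1}$ must fill edge $j^*+1$, and so on to the right end. This is (10), and the claim follows.

Let $\chi$ be a $W$-cycle through a column of $K$. For small $t>0$, the matrix $W+t\chi$ is nonnegative and differs from $W$ on $K$. By the claim, $\chi$ has a positive entry where $R\ge g$. Hence $\langle R,\chi\rangle\ge g$. From (7) and (8), $|C_{xk}-\delta_k(x)|\le2\zeta+\rho\le2\rho$, and so

$$\langle C,\chi\rangle\ge g-4q\rho=g/2\ge\rho/4 .$$

By (9), $\|H_k-\mathbf 1_{w'_k}\|_1\le\zeta$ for all $k\in K$.

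*2. The columns outside $K$.* Here $u_{xk}\le\zeta$ for $x\in X$, and $u_{ok}/\nu_o\le4/N\le\zeta$. Thus (8) gives $|C_{xk}-\delta_k(x)|\le3\zeta=\beta_0$. Since $\delta_k$ is the same in all these columns,

$$\frac{H_{xk}}{H_{ok}}\le\exp(4)\,\frac{H_{xl}}{H_{ol}}\qquad(x\in X;\ k,l\notin K).$$

Let $y_k=\sum_{x\in X}H_{xk}$. Then $\sum_ky_k\le3q$. At least $N/2$ columns lie outside $K$, so one of them, say $l$, has $y_l\le6q/N$. It follows that $H_{ol}\ge1-\tau-y_l\ge1/2$. As $H_{ok}\le2$, every $k\notin K$ satisfies

$$y_k\le24\exp(4)\,q/N\le\zeta/4,\qquad \|H_k-\mathbf 1_o\|_1\le2y_k+\tau\le\zeta .$$

The rows of $h$ agree at each site, so $h$ represents $\pi'$.

*3. The step length.* Let $z_k=\mathbf 1_{w'_k}-\mathbf 1_{w_k}$, and let $\hat D$ be the matrix of $\hat d$. By (10), $z_k$ is nonzero exactly in the first column of each edge $j<j^*$, the second column of each edge $j>j^*$, and both columns of edge $j^*$. There are $m+2\le q$ such columns, and only the two columns of edge $j^*$ are adjacent. Consequently,

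$$\sum_kz_k^{\mathrm T}\hat Dz_{k+1}=(\mathbf 1_{x^*}-\mathbf 1_{x_{j^*}})^{\mathrm T}\hat D\,(\mathbf 1_{x^*}-\mathbf 1_{x_{j^*+1}})=-\delta^* .$$

We also have $\|H_k-u_k-z_k\|_1\le2\zeta$ and $\sum_k\|z_k\|_1\le2q$. Using (7), we obtain

$$e_0(h-v)\le\sum_k(H_k-u_k)^{\mathrm T}\hat D(H_{k+1}-u_{k+1})\le-\delta^*+8q\zeta+4N\zeta^2<0 .$$

Lemma 1 gives $v^+=h$. Finally, in a column of edge $j^*$, the entry of each city at $x^*$ increases by at least $(1-2\zeta)/2>1/4$. □

**Lemma 5.** If $v$ represents a complete path $\pi$ and $0<\beta\le\beta_0$, then $h$ and $v^+$ represent $\pi$.

**Proof.** Every column of $W=W(\pi)$ is now $\mathbf 1_{w_k}$. By (8),

$$\big|C_{xk}-\delta_k(x)+\rho W_{xk}/\nu_x\big|\le3\zeta .$$

We have $\delta_k(x)\ge0$. Also $\delta_k(w_k)=0$, because $w_k$ equals one of its neighbors.

Each column of $W$ has only one nonzero entry, so the positive entries of a $W$-cycle $\chi$ lie where $W=0$. The cycle passes through at least two rows, and one of them has $\nu_x=2$. Hence $\langle C,\chi\rangle\ge\rho/2-6q\zeta\ge\rho/4$. By (9), $h$ represents $\pi$. So does $v^+$, by convexity. □

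**Theorem 1.** For every metric instance with $n\ge3$ cities, run Steps 0–2 on its padded instance. The algorithm makes at least $n-1$ updates before it can stop or lower $\beta$. The iterate after $n-1$ updates and all later iterates represent the same complete path. The corresponding tour has length less than $2\,\mathrm{OPT}$ in the original distances. The same holds if $v^0$ is replaced by any point that represents $(1,n+1)$.

**Proof.** While the represented path is incomplete, Lemma 4 gives $\|h-v\|>\epsilon$. So $\beta$ stays at $\beta_0$, and the update performs the cheapest insertion. After $n-1$ updates the path is complete, and Lemma 3 bounds its length. Lemma 5 applies at every later step. □

The proof shows how a small $\rho$ helps. An insertion moves every city already on the path, and the quadratic term resists each of these moves. With (6), their total cost is too small to affect the choice of insertion, yet $\rho$ is large enough to hold the finished tour in place.

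This value of $\rho$ lies outside the concave regime of softassign. Indeed, let $z$ be the direction that exchanges a hub city and a non-hub city in two adjacent positions. Then $e_0(z)=2-2\rho>0$.

## 4. Polynomial convergence of the iterative procedure

Dang and Xu (2001) update all multipliers simultaneously. With step length $1/2$, their procedure is

$$r_i\leftarrow r_i\,\frac{1+p_i}2,\qquad c_k\leftarrow c_k\,\frac{1+p'_k}2, \tag{11}$$

where $p_i$ and $p'_k$ are the current row and column sums of $h$. We bound its running time with their potential function, in the manner of the analysis of Sinkhorn's iteration by Altschuler, Weed and Rigollet (2017).

**Theorem 2.** Suppose $|G_{ik}|\le\Gamma$ for all $i,k$, and $0<\tau\le1$. Started from $r_i=\exp(\Gamma/\beta)$ and $c_k=1$, procedure (11) reaches $\tau$-accurate multipliers in at most $18(N^2+2N\Gamma/\beta)/\tau^2$ steps.

**Proof.** Let $S=\sum_{i,k}h_{ik}+\sum_i\ln r_i+\sum_k\ln c_k$. Initially $S\le N^2+N\Gamma/\beta$. By (2), we always have

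$$S=\sum_{i,k}\Big(h_{ik}-\frac{\ln h_{ik}}N-\frac{G_{ik}}{N\beta}\Big)\ge-\frac{N\Gamma}\beta .$$

One step divides $h_{ik}$ by $a_ib_k$, where $a_i=(1+p_i)/2$ and $b_k=(1+p'_k)/2$. Since $1/(ab)\le(a^{-2}+b^{-2})/2$, the change in $S$ is at most $\sum_i\psi(p_i)+\sum_k\psi(p'_k)$. Here, with $a=(1+p)/2$,

$$\psi(p)=\frac p{2a^2}-\frac p2+\ln a=(\ln a-a+1)-\frac12\Big(1-\frac1a\Big)^2\le-\frac12\Big(\frac{p-1}{p+1}\Big)^2 .$$

If some row or column sum differs from one by more than $\tau$, then $S$ falls by at least $\tau^2/18$. The bound follows. □

Procedure (11) gives equal multipliers to equal rows of $G$, as Step 1 requires, and in Section 3 we may take $\Gamma=3$. The numbers $N$, $1/\beta_0$ and $1/\tau$ are polynomial in $n$. The tour of Theorem 1 is therefore reached with polynomially many arithmetic operations and evaluations of the exponential.

When $v^0$ and (11) are used, the columns outside the occupied positions also remain equal during the first $n-1$ updates. These iterates can thus be stored with $O(n^2)$ numbers.

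## 5. Comparison with softassign and continuous cooling

We now apply (3) directly to an instance with $n$ cities, using exact multipliers and no padding.

First let the distances be at most one, and let $\rho>2n$. Then $e_0$ is strictly concave, and by Lemma 1 the update is the softassign step $v^+=h$. The *two-city start* puts cities 1 and 2 in adjacent positions and spreads the other cities uniformly over the other positions.

**Theorem 3.** Let $n\ge4$ and $\rho>2n$. Consider a metric instance with distances at most one, lying outside a certain finite union of hyperplanes. There is a tour of length at most $(5\ln n+8)\,\mathrm{OPT}$ with the following property. For every sufficiently small fixed $\beta$, the iterates from the two-city start round to this tour from step $T=\lfloor(n-2)/2\rfloor$ on. For infinitely many $n$, there are such instances on which this tour has length $\Omega(\log n)\,\mathrm{OPT}$.

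**Proof.** Let $W\in P$ place some cities in consecutive positions, with distinct end cities $a$ and $b$. Let it spread the remaining set $U$, where $|U|\ge2$, uniformly over the other positions. Put $\bar d(i)=|U|^{-1}\sum_{y\in U}d(i,y)$.

Consider minimizing $\langle\nabla e_0(W),Y\rangle$ over permutation matrices $Y$. The distance part lies in $[0,2n]$. The other part is $-\rho\langle W,Y\rangle$. It is constant on the permutations that keep all placed cities in position, and at least $\rho$ larger on all others. So every minimizer keeps the placed cities.

The distance costs of $i\in U$ in the free columns next to $a$ and $b$ are $d(a,i)+\bar d(i)$ and $d(b,i)+\bar d(i)$. In the other free columns the cost is $2\bar d(i)$. The two ends therefore receive distinct cities $i,j\in U$ that minimize

$$\big[d(a,i)-\bar d(i)\big]+\big[d(b,j)-\bar d(j)\big]. \tag{12}$$

Different ordered pairs give different linear forms in $d$. Outside finitely many hyperplanes, the minimizing pair is thus unique for all $a$, $b$ and $U$.

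Repeating this rule defines matrices $W^0,\dots,W^T$, the last of which is a permutation matrix. We show by induction that the $t$th iterate has equal columns at the free positions of $W^t$, and that it tends to $W^t$ as $\beta\to0$. Its gradient has equal columns at the positions still free after the next step, and hence so does $h$. Every limit point of $h$ minimizes $\langle\nabla e_0(W^t),\cdot\rangle$ over $P$. These two facts identify the limit as $W^{t+1}$.

For $v$ in a small closed neighborhood of $W^T$, the unique minimizer of the linearized objective is $W^T$. Thus $h\to W^T$ uniformly there as $\beta\to0$, and the neighborhood is invariant for small $\beta$.

To bound the length, let $a_0,\dots,a_T$ be the successive cities at one end, and let $\bar d_t$ be the function $\bar d$ at step $t$. Let $\Delta\le\mathrm{OPT}/2$ be the largest distance, and put

$$\gamma_t=d(a_t,a_{t+1})-\bar d_t(a_{t+1})+\bar d_t(a_t).$$

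For $t'>t$, the city $a_{t'}$ was an admissible choice in (12) at step $t$. Since $\bar d_t$ is 1-Lipschitz, $\gamma_t\le2d(a_t,a_{t'})$. The cities with the $k$ largest values of $\gamma_t$ are therefore at mutual distances at least half the $k$th largest value. Shortcutting an optimal tour shows that this value is at most $2\,\mathrm{OPT}/k$; for $k=1$, use $\gamma_t\le2\Delta$. Hence $\sum_t\gamma_t\le2(1+\ln n)\mathrm{OPT}$.

Removing two cities from $U$ changes $\bar d$ by at most $2\Delta/|U|$. Telescoping gives

$$\sum_t\big[\bar d_t(a_{t+1})-\bar d_t(a_t)\big]\le(2+\ln n)\Delta .$$

The tour consists of two such sequences and at most three more edges. Its length is at most $4(1+\ln n)\mathrm{OPT}+(7+2\ln n)\Delta\le(5\ln n+8)\mathrm{OPT}$.

For the lower bound, Rosenkrantz et al. (1977) give, for infinitely many $p$, a metric instance on $p$ cities with a nearest neighbor tour $\Omega(\log p)$ times longer than the optimum. Let $\Delta$ be its largest distance. Add $2\Delta/p$ to the distances between consecutive cities of the nearest neighbor path, and $3\Delta/p$ to all other distances between distinct cities. Rescale the largest distance to one. The result is metric, and each nearest neighbor choice now wins by at least $1/(2p)$.

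Add $4p^2$ new cities at a single point, at distance one from all old cities. Apart from the scaling, these changes increase the optimum by at most a constant factor. Let city 1 be the start of the nearest neighbor path, and let city 2 be new.

During the first $p-1$ steps, $|U|\ge3p^2$. Thus $\bar d\in[1-1/(3p),1)$ on unplaced old cities, and $\bar d\in[0,1/(3p)]$ on new cities. By (12), one end follows the nearest neighbor path while the other takes new cities. The only ties for the minimum are among new cities, so a small generic metric perturbation preserves this behavior. Since $n=p+4p^2$, the ratio is $\Omega(\log n)$. □

Deterministic annealing aims instead to follow a local minimum point continuously from the convex regime. For $\rho=0$, this can be far worse.

**Theorem 4.** Let $\rho=0$ and let $n$ be a multiple of 12. There is a metric instance with $\mathrm{OPT}=12$ for which (1) has exactly two continuous curves $v(\beta)$, $0<\beta<\infty$, of local minimum points. On both curves, $e_0(v(\beta))>n$ for all $\beta$. As $\beta\to0$, each curve converges to an average of tours of length $n$.

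**Proof.** Place $n/12$ cities at each vertex of the complete bipartite graph $K_{6,6}$, with its shortest path metric. Then $\mathrm{OPT}=12$. Let $\sigma_i=\pm1$ indicate the side of city $i$. The all-ones vector is an eigenvector of $D$ with eigenvalue $4n/3$, and $D\sigma=(n/3)\sigma$. On vectors that sum to zero on each side, $D$ acts separately on the two sides and has norm $n/6$.

For $|s|<1$, let $V(s)_{ik}=(1+(-1)^ks\sigma_i)/n$. Then $V(s)\in P$, and

$$e_0(V(s))=\frac{n(4-s^2)}3,\qquad G_{ik}=\frac83-\frac23(-1)^ks\sigma_i .$$

So $V(s)$ is stationary exactly when $\beta\operatorname{artanh}s=2s/3$. The solution $s=0$ always exists. For $\beta<2/3$ there are two more solutions $\pm s(\beta)$, and $s(\beta)$ increases continuously from 0 to 1 as $\beta$ decreases.

Consider either $s=0$ with $\beta\ge2/3$, or $s=\pm s(\beta)$. Since $\operatorname{artanh}|s|\le|s|/\sqrt{1-s^2}$, both cases satisfy

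$$\beta/\sqrt{1-s^2}\ge2/3. \tag{13}$$

The Hessian form is $2\sum_kz_k^{\mathrm T}Dz_{k+1}+\beta\sum_{i,k}z_{ik}^2/V(s)_{ik}$. Write a feasible direction as $z_k=a_k\sigma/n+y_k$, where $y_k$ sums to zero on each side. The form splits into a part in $a$ and a part in $y$.

For the part in $y$, fix one side and two adjacent positions, and restrict $y_k$ and $y_{k+1}$ to that side. Their distance term is at most $(n/3)\|y_k\|\|y_{k+1}\|$ in absolute value. Assign to the pair half of each of its two barrier terms. By (13), this share is

$$\frac{\beta n}2\Big(\frac{\|y_k\|^2}{1\pm s}+\frac{\|y_{k+1}\|^2}{1\mp s}\Big)\ge\frac{2n}3\|y_k\|\|y_{k+1}\| .$$

So the part in $y$ is positive definite.

The part in $a$ is

$$\frac23\sum_ka_ka_{k+1}+\frac\beta{1-s^2}\sum_ka_k^2 .$$

By (13), it is positive definite unless $s=0$ and $\beta=2/3$. In that case its kernel is spanned by $a_k=(-1)^k$. The same direction shows that $V(0)$ is not a local minimum point for $\beta<2/3$.

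At $\beta=2/3$, the point $V(0)$ is still a local minimum point. Indeed, near it $V(s)$ minimizes $e$ in the directions orthogonal to the kernel, and $e(V(s);2/3)-e(V(0);2/3)=ns^4/18+O(s^6)$. We thus obtain two continuous curves, equal to $V(0)$ for $\beta\ge2/3$ and to $V(\pm s(\beta))$ for $\beta<2/3$.

It remains to exclude other curves. Local minimum points of (1) are positive (Dang & Xu, 2001, Lemma 1), and hence stationary. For large $\beta$, strict convexity makes $V(0)$ the only one. By the implicit function theorem, a continuous curve cannot leave our curves where the Hessian is positive definite.

At $\beta=2/3$ the Hessian has a one-dimensional kernel. Its derivative in $\beta$ is $n$ times the identity, which maps a nonzero kernel vector outside the range. Under these conditions, the theorem of Crandall and Rabinowitz (1971) states that the nearby stationary points form the constant branch and exactly one other curve. That curve is the one found above.

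Finally, $e_0(V(s))>n$ for $|s|<1$. The limits $V(\pm1)$ are averages of tours that alternate between the two sides, and each such tour has length $n$. □

## 6. Conclusions

On a padded instance and from a fixed seed, the Lagrange and barrier function iteration is a factor-two approximation algorithm for the metric TSP. Each update performs a cheapest insertion until the tour is complete, the line search accepts each of these steps in full, and the finished tour survives all further cooling. Without padding, softassign from two cities at a small barrier parameter has a logarithmic ratio on generic metrics. Continuous cooling with $\rho=0$ can lose a linear factor.

These results are theoretical. The padding in Theorem 1 is large and has not been optimized, and the theorem does not cover arbitrary starting points or inexact line searches. It remains open whether a constant ratio can be obtained without padding.
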